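# On a Short Proof that No Universal Learning Algorithm Exists for Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of Wiklicky's theorem that the loading problem for recurrent neural networks is unsolvable. The original proof depends on the negative solution of Hilbert's tenth problem. Ours needs only the halting problem and one identity: a step of a counter program is a linear function of its state and its zero tests. The network is read off from this identity, with no number theory, no coding of integers by reals and no product units. A short further argument covers architectures in which every weight is trainable.

## 1 THE NEURAL NETWORK MODEL

We use the model of [Wiklicky, 1993], a recurrent version of that in [Judd, 1990]. A network is a finite directed graph of units with real weights on its connections. All units are updated at once, each from the weighted activations of its predecessors. A $\Sigma$-unit takes their sum and a $\Pi$-unit their product. A $\Theta$-unit outputs 1 if their sum exceeds its threshold, and 0 otherwise. Our thresholds will all be $1/2$, and we write $H$ for this step function.

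An input pattern is presented once: it gives the activations of the input units at time 0, and all other units start at 0. The output units then produce an infinite output sequence.

An *architecture* specifies the graph, the units, and which of them serve for input and output. It may also preset some weights, as those in [Wiklicky, 1993] do. A *configuration* assigns values to the remaining weights.

A *learning task* is a finite list of input patterns, each with a requirement on the output. We need only two kinds of requirement. The first, used by Wiklicky, is that the output is zero from some time on. The second, which occurs only in Section 3.4, prescribes the output after one update.

## 2 THE MAIN RESULT

The theorem concerns the following decision problem.

**Decision 1 Loading Problem**

*INSTANCE: An architecture $N$, together with a task $T$.*

*QUESTION: Does some configuration of $N$ meet all requirements of $T$?*

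**Theorem 1** [Wiklicky, 1993] *The loading problem for recurrent networks of $\Sigma$-, $\Pi$- and $\Theta$-units is undecidable.*

We prove this both with preset weights, as in the original proof, and with every weight ranging over $\mathbb R$. The instances have integer data and no $\Pi$-units.

A universal learning algorithm would return a correct configuration, or report that there is none, and so would decide the problem. Hence:

**Corollary 2** *Recurrent neural networks admit no universal learning algorithm.*

## 3 THE PROOF

From a program we build a network that falls silent exactly if the program halts. Sections 3.1–3.3 are the complete proof in the original setting. Sections 3.4 and 3.5 strengthen the theorem and the corollary.

### 3.1 THE HALTING PROBLEM

**Definition 1** A *counter program* has lines $1,\dots,m$ and counters $m+1,\dots,n$, which hold natural numbers. Each line $i$ names a counter $c(i)$ and has one of two forms:

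- add 1 to counter $c(i)$ and go to $j$;
- if counter $c(i)$ is zero, go to $k$; otherwise subtract 1 from it and go to $j$.

Here $j,k\in\{0,\dots,m\}$, and going to 0 means halting.

**Decision 2 Halting Problem**

*INSTANCE: A counter program $P$.*

*QUESTION: Does $P$ halt when started at line 1 with all counters zero?*

Counter programs are one of the standard definitions of an algorithm: they compute exactly the partial recursive functions [Lambek, 1961], [Minsky, 1967]. An argument can be loaded by a chain of additions, so Decision 2 is the ordinary halting problem and is undecidable. We use no other outside result.

We may assume that $P$ empties its counters before halting. To arrange this, end it with one subtracting line per counter, each repeating itself until its counter is zero.

### 3.2 THE NETWORK ARCHITECTURE

Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$, and put $e_0=0$. A *program state* is a vector $s\in\mathbb N^n$. Its first $m$ entries are 1 at the current line and 0 elsewhere (all 0 after halting), and its other entries are the counter values. Write $s^+$ for the next state, with $s^+=s$ after halting.

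Executing line $i$ adds to $s$ a fixed vector $a_i$ if its counter is positive, and a fixed vector $b_i$ if it is zero. For the two forms of line these are, respectively,

$$a_i=b_i=e_j-e_i+e_{c(i)}\qquad\text{and}\qquad a_i=e_j-e_i-e_{c(i)},\quad b_i=e_k-e_i .$$

Extend $s$ to $\hat s=(s,z)$ by the $m$ bits

$$z_i=H\big(s_i-s_{c(i)}\big).$$

Since $s_i\in\{0,1\}$ and $s_{c(i)}\in\mathbb N$, we have $z_i=1$ exactly when line $i$ is current and its counter is zero. Therefore

$$s^+=L(s,z),\qquad\text{where}\quad L(s,z)=s+\sum_{i=1}^m\big((s_i-z_i)\,a_i+z_i\,b_i\big).\tag{1}$$

The map $L$ is linear, with integer coefficients. So the rule

$$s\leftarrow L(s,z),\qquad z_i\leftarrow H\big(L_i(s,z)-L_{c(i)}(s,z)\big)\tag{2}$$

is one synchronous update of a network with $\Sigma$-units $s_1,\dots,s_n$ and $\Theta$-units $z_1,\dots,z_m$. Its connections and weights are the nonzero coefficients of the linear forms in (2). Call this network $N$ and its update map $F$.

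By (1), the first half of (2) computes the next program state, and the second half computes the bits of that state. Thus, for every program state $s$,

$$F(\hat s)=\widehat{s^+}.\tag{3}$$

### 3.3 THE EQUIVALENCE

Preset the weights of $N$ as in (2). Let $s_1$ and $z_1$ be the input units, and let every unit be an output unit. Take Wiklicky's task $T$: on the input pattern of all ones, the output must be zero from some time on.

This input puts $N$ in the state $\hat e_1$, which represents the start of $P$. By (3), $N$ then follows $P$ step for step. While $P$ runs, one of $s_1,\dots,s_m$ equals 1. If $P$ halts, its counters are empty and $N$ remains in the state $\hat 0=0$. Hence $N$ performs $T$ if and only if $P$ halts. As $N$ is computable from $P$, Theorem 1 follows. ∎

### 3.4 THE CASE OF FREE WEIGHTS

Now keep the graph of $N$ but preset no weights, and let every unit serve for both input and output. Let $B$ be the finite set $\{-1,0,1,2\}^n\times\{0,1\}^m$. The new task $T'$ requires that

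- each $x\in B$ gives the output $F(x)$ after one update;
- $\hat e_1$ gives an output that is zero from some time on.

If $P$ halts, the weights (2) perform $T'$. Conversely, suppose some configuration performs $T'$, and let $G$ be its update map, so that $G=F$ on $B$. We show that $G(\hat s)=F(\hat s)$ for every program state $s$.

The two maps agree at the $\Sigma$-units, because these are linear and $B$ contains a basis.

Consider a $\Theta$-unit $z_i$. By (1) and (2), the only counter connected to it is $c=c(i)$, with weight $-1$ under $F$. So $F$ turns $z_i$ on from $(-e_c,0)$ and off from $0$. Both patterns lie in $B$, so this weight is negative under $G$ as well.

Let $r$ be the program state obtained from $s$ by lowering every entry above 2 to 2. Then $\hat r\in B$, and $\hat r$ has the same bits as $\hat s$.

- If $s_c\le2$, then $z_i$ receives the same signals from $\hat s$ as from $\hat r$, where $F$ and $G$ agree.
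- If $s_c>2$, then counter $c$ is positive in both $r^+$ and $s^+$. By (3), $F$ turns $z_i$ off from both $\hat r$ and $\hat s$. Hence $G$ turns it off from $\hat r$, and also from $\hat s$, because the weight from $c$ is negative.

So $G$ and $F$ produce the same run from $\hat e_1$. This run reaches zero, and therefore $P$ halts. ∎

### 3.5 THE CASE OF SOLVABLE INSTANCES

Corollary 2 remains true if the learner has to work only on solvable instances. We assume only that it returns weights in a form from which they can be approximated to any precision.

Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial recursive functions. Given $d$, write a program that tries to compute $\varphi_d(d)$. If it obtains a value, it passes once through a line $p$. If that value is 0, it also passes once through a line $q$. It visits these two lines at no other time.

Take the preset network of this program, with the task $T$, and add as its only output a $\Sigma$-unit

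$$y\leftarrow y+w\,s_p-s_q ,$$

where $w$ is the only trainable weight. If $\varphi_d(d)$ is undefined, every $w$ is correct. If it is 0, only $w=1$ is correct. If it is positive, only $w=0$ is correct.

All these instances are solvable, so the learner returns a weight for every $d$. Approximate that weight to within $1/4$ by a rational number and apply $H$. The result is a total recursive function of $d$ that differs from each $\varphi_d$ at $d$, a contradiction. ∎

## 4 CONCLUSIONS

The reduction in [Wiklicky, 1993] turns real weights into integers by timing a decaying signal, and evaluates a polynomial on them with $\Pi$-units. Its difficulty lies in the theorem of Davis, Putnam, Robinson and Matijasevič, which it quotes. The streamlined proof of that theorem in [Jones and Matijasevič, 1991] also rests on counter programs, and it takes some twenty pages to pass from them to polynomials, by way of Pell equations and binomial coefficients. Equations (1) and (2) replace both that passage and the reduction.

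Simulating machines by networks is an old idea. [Siegelmann and Sontag, 1992] do it with saturated linear units and stacks coded as fractions. The closest earlier work is [Hyötyniemi, 1996], which simulates counter programs with rectifier units. From it we take the use of one unit per line and per counter, and the zero test that subtracts a counter from a line. That construction wires each kind of instruction separately and sends a branch through two intermediate units, at the cost of an extra update. The simulation in [Schilling and Zimmermann, 2024] has a gadget for each kind of instruction and six hidden layers per step.

Our simplification is to give each $\Theta$-unit the difference of the *inputs* of a line and its counter, instead of the difference of their activations. The test is then ready at the same moment as the state it tests. There are no intermediate states or delays to follow, and the single identity (1) verifies all instructions together.

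These earlier simulations concern given weights. They do not by themselves settle loading with free weights, since other weights might perform the task. Nor does the task $T$ settle it, since zero weights always perform $T$. Section 3.4 supplies this step. Enforcing weights by extra examples is a familiar device for feed-forward networks, used for instance in [Abrahamsen *et al.*, 2021]. Here finitely many examples control an unbounded run, because each $\Theta$-unit sees only one unbounded signal and is monotone in it.
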